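# GaussCast: Linear Uplink and Subquadratic Broadcast Communication in Distributed Optimization with Many Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ clients minimize the average of their functions through a server, communication is often the dominant cost. Condat, Agarský and Richtárik measure it as the uplink cost plus $c$ times the cost of the server's broadcasts. In dimension $d$ and with condition number $\kappa$, their algorithm CompressedScaffnew has complexity $d\sqrt{\kappa/n}+\sqrt{d\kappa}+d+\sqrt c\,d\sqrt\kappa$, up to the factor $\log\epsilon^{-1}$. The best bound we know of, even for arbitrarily large $n$, is $\min\{d+\sqrt\kappa+cd\sqrt\kappa,\ d^2\}$. We prove, in the same model and under the same assumptions on the functions, that for every $\delta>0$, polynomially many clients suffice to reach $d+c\,d^{3/2}(\kappa d)^\delta$. The main tool is a way to convey a Gaussian distribution to all clients without sending its covariance. We also obtain the uplink complexity $d+d\sqrt{\kappa/n}$ for every $n$, within $\mathcal O(d\log\epsilon^{-1})$ rounds.

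## 1 Introduction

In federated learning, the data stay on a large number of devices, and a model is trained by exchanging messages with a distant server. These exchanges are slow compared with local computation. Two remedies have received most of the attention: local training, which makes the exchanges less frequent, and compression, which makes them shorter. CompressedScaffnew [1] showed that their benefits can be combined.

A large population of clients is also a resource, since independent compression errors cancel at the server. Existing methods profit from this only up to a point. Their uplink cost stops decreasing with $n$, and their downlink cost does not decrease at all. We show that both costs can be reduced further by polynomial factors.

### 1.1 Formalism

We consider the problem
$$\operatorname*{minimize}_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $f_i$ is known only to client $i$. Every $f_i$ is $L$-smooth and $\mu$-strongly convex, for known $L\ge\mu>0$. The functions need not resemble each other. We write $\kappa:=L/\mu$, $x^\star$ for the solution, and $f^\star:=f(x^\star)$.

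Given an initial point $w^0$, let $\Psi^0:=5L\|\nabla f(w^0)\|^2/\mu^2$. A random point $w$ is $\epsilon$-accurate if $\mathbb E[f(w)]-f^\star\le\epsilon$. We suppose that $\epsilon\le\Psi^0/2$ and abbreviate $\log(\Psi^0/\epsilon)$ as $\log\epsilon^{-1}$. We write $t_+:=\max(t,0)$. The symbols $\xi,\xi'$ denote independent standard Gaussian vectors of $\mathbb R^d$.

### 1.2 Communication Model

We use the model of [1]. In a round, the server broadcasts one message and the clients answer in parallel. UpCom is the number of rounds multiplied by the largest number of reals that a client sends in a round. DownCom is the number of rounds multiplied by the largest number of reals in a broadcast. For a weight $c\in[0,1]$,
$$\text{TotalCom}=\text{UpCom}+c\cdot\text{DownCom}.\tag{2}$$
As with the random masks of [1], randomness independent of the functions can be shared for free. Computation is not counted.

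This model is strict in two ways. First, costs are not averaged over the clients, so letting them speak in turns saves nothing. Second, all clients receive the same message, so sending a different vector to each of them costs $nd$ reals. Upper bounds in this model also hold with individual links or averaged costs. The converse does not follow.

### 1.3 Communication Efficiency: State of the Art

Table 1 summarizes the bounds discussed below.

**Table 1.** TotalCom complexity, with the logarithmic factor omitted.

| Method | TotalCom | Condition |
|---|---|---|
| CompressedScaffnew [1] | $d\sqrt{\kappa/n}+\sqrt{d\kappa}+d+\sqrt c\,d\sqrt\kappa$ | |
| ADIANA [5, 6] | $d\sqrt{\kappa/n}+\sqrt\kappa+d+cd\sqrt\kappa$ | |
| 2Direction [7], BiCoLoR [8] | $d\sqrt\kappa$ | $c=\Theta(1)$ |
| Center of gravity [9, 10] | $d^2$ | |
| **Theorem 2** | $d\sqrt{\kappa/n}+d+cd^2$ | |
| **Theorem 3** | $d+c\,d^{3/2}(\kappa d)^\delta$ | $n\ge(2\kappa d)^{C(\delta)}$ |

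#### 1.3.1 Local Training and Compression

Scaffnew [2] reaches the complexity $d\sqrt\kappa$ by local training. CompressedScaffnew adds uplink compression. It was extended to partial participation in TAMUNA [3] and to general unbiased compressors in LoCoDL [4], without improving the rate.

A better rate comes from momentum. He, Huang and Yuan [6] proved that ADIANA [5], with independent unbiased compressors of relative variance $\omega$, needs $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ rounds, up to the logarithmic factor. Its entry in Table 1 follows by using rand-$k$ with $k=\max(1,\lceil cd\rceil)$. They also prove a matching lower bound. It concerns linear-span methods in unrestricted dimension, so it does not apply to our algorithms.

2Direction [7] and BiCoLoR [8] compress both directions. For constant $c$ their complexity remains $d\sqrt\kappa$, and [8] argues that this is unlikely to be improved.

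#### 1.3.2 Methods with Dimension-Dependent Rates

The center-of-gravity method [9] needs $\mathcal O(d\log\epsilon^{-1})$ exact gradients. It was brought to distributed optimization by Tsitsiklis and Luo [10]; see [11] for recent developments. Marsden et al. [12] showed that cutting planes tolerate gradient noise that is small in every fixed direction. This is the closest precursor of our first algorithm.

Our second algorithm is related to parallel optimization by Gaussian smoothing [13] and to acceleration with a ball oracle [14]. Those works count rounds or oracle calls. We must also pay for describing the query points.

## 2 Goals, Challenges, Contributions

Our goal is to lower the TotalCom complexity of [1], and of its successors, without changing the model or the class of functions. We obtain two results.

* **Main result (Theorem 3).** With polynomially many clients, $\mathcal O(d\log\epsilon^{-1})$ rounds suffice, each with $\mathcal O(1)$ reals sent per client and $\mathcal O(\sqrt d\,(\kappa d)^\delta)$ reals broadcast.
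* **Any number of clients (Theorems 1 and 2).** The term $\sqrt{d\kappa}$ of CompressedScaffnew, which is $\sqrt\kappa$ for ADIANA, can be removed from UpCom.

The downlink is the main challenge. To avoid paying for $\kappa$, a method has to adapt to the geometry of $f$, and describing this geometry takes $d^2$ numbers. Our server keeps the geometry to itself, as the covariance of a Gaussian distribution, and broadcasts only a few samples. We show that these samples let the clients supply, collectively, Gaussian integrals of $f$ to any inverse-polynomial accuracy. We also show that most samples can be described by about $\sqrt d$ reals.

Several ingredients come from earlier work.

* The first algorithm uses the pull toward an anchor point from Katyusha [15] and one-bit Gaussian measurements [16]. It updates a log-concave density instead of a convex body, as is done in robust search [17].
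* The second algorithm minimizes a variant of the Gaussian variational objective [18]. Adapting a covariance to a smoothed Hessian is familiar from bandit convex optimization [19]. Its inner solver is a bundle-level [20] form of ball acceleration [14].
* Integration on a random subspace appears in [21, 22]. We combine it with Stein-type control variates [23].
* Our encoding is related to compression with common Gaussian vectors [24] and with an exact error distribution [25]. We handle adaptivity by randomized rounding, as in [26].

## 3 Proposed Algorithms

### 3.1 SoftCut

For $k\ge1$, we use the compressor
$$\mathcal C(v):=\sqrt{\frac\pi2}\,\frac{\|v\|}{k}\sum_{j=1}^k\operatorname{sign}(\langle v,\xi_j\rangle)\,\xi_j .$$
The standard Gaussian vectors $\xi_j$ are shared with the server and drawn afresh for every client and iteration. A message consists of one real and $k$ signs, which we count as $k+1$ reals.

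> **Algorithm 1 (SoftCut).** Input: $w^0$, integers $k,m\ge1$, and $\tau\in(0,\frac12]$.
>
> Set $w:=w^0$. Initially, and whenever the anchor $w$ changes, the clients receive $w$ and upload $\nabla f_i(w)$. If $\nabla f(w)=0$, the algorithm stays at $w$. Let $R:=\|\nabla f(w^0)\|/\mu$, and let $q^0$ be the indicator function of the ball $\mathcal X$ with center $w^0$ and radius $2R$. For $t=0,1,\dots$:
>
> 1. The server computes the centroid $z$ of the density proportional to $q^t$ and broadcasts $x:=w+\tau(z-w)$.
> 2. Client $i$ sends $\mathcal C_i(\nabla f_i(x)-\nabla f_i(w))$, together with
> $$a_i:=\frac{f_i(w)-f_i(x)}\tau,\qquad b_i:=\frac{f_i(w)-f_i(x)-\langle\nabla f_i(x),w-x\rangle}\tau .$$
> 3. The server computes the averages $a$ and $b$, and $\tilde g:=\nabla f(w)+\frac1n\sum_i\mathcal C_i(\nabla f_i(x)-\nabla f_i(w))$. It projects $\tilde g$ onto $\{g:\langle g,z-w\rangle=b-a\}$ to obtain $g$.
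> 4. With $M:=b/2+a_+$, it sets
> $$q^{t+1}(u):=q^t(u)\exp\big(-(1+\langle g,u-z\rangle/M)_+\big).$$
> If $M=0$, the last factor is replaced by the indicator of $\langle g,u-z\rangle<0$.
> 5. If $m$ divides $t+1$, the anchor moves to the point $x$ with the largest $a$ among the last $m$ iterations, provided this $a$ is positive.

The quantity $b$ controls the compression noise, so noisier cuts are made softer. Let $w^T$ be the anchor after $T$ iterations.

**Theorem 1.** *In SoftCut, suppose that $\tau\le kn/(900\kappa)$. Then, for every multiple $T$ of $m$,*
$$\mathbb E[f(w^T)]-f^\star\le\rho^T\Psi^0,\qquad\text{where}\quad\rho:=\exp\Big(-\frac1{5d+160\,m/\tau}\Big).$$
*Moreover, $w^T\to x^\star$ almost surely.*

### 3.2 GaussCast

SoftCut broadcasts a full vector at every iteration. GaussCast avoids this. We outline one pass here and specify it completely in Appendix C.

> **Algorithm 2 (GaussCast, one pass from a public point $w$).**
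>
> 1. The clients upload $f_i(w)$ and $\nabla f_i(w)$. The problem is rescaled around $w$.
> 2. The server initializes a Gaussian distribution. In each of $\mathcal O(\log(2\kappa))$ stages, it halves a bound on the expected objective gap under this distribution:
>    * It broadcasts slightly more than $\sqrt d$ random vectors drawn with the current covariance.
>    * It optimizes the mean and covariance by an accelerated method, whose queries stay close to the span of a few *checkpoints*.
>    * It sends full vectors only for the checkpoints. A query is described by its coefficients on vectors already broadcast, and every client answers it with one real.
> 3. The final mean replaces $w$ if its objective value is smaller.

## 4 Communication Complexity

**Theorem 2.** *For every $n$, SoftCut can be tuned to reach $\epsilon$-accuracy in $\mathcal O(d\log\epsilon^{-1})$ rounds, with TotalCom complexity*
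$$\mathcal O\Big(\Big(d+d\sqrt{\kappa/n}+cd^2\Big)\log\epsilon^{-1}\Big).$$

Our main result is the following.

**Theorem 3.** *For every $\delta>0$, there is a constant $C(\delta)$ such that the following holds whenever $n\ge(2\kappa d)^{C(\delta)}$. Problem (1) can be solved to $\epsilon$-accuracy in $\mathcal O(d\log\epsilon^{-1})$ rounds. In each round, every client sends $\mathcal O(1)$ reals and the server broadcasts $\mathcal O(\sqrt d\,(\kappa d)^\delta)$ reals. Hence, simultaneously for all $c\in[0,1]$, the TotalCom complexity is*
$$\boxed{\ \mathcal O\Big(\big(d+c\,d^{3/2}(\kappa d)^\delta\big)\log\epsilon^{-1}\Big)\ }\tag{3}$$
*The implied constants depend only on $\delta$.*

For comparison, let $\kappa=d^\gamma$ for a fixed $\gamma$, take $n$ as in Theorem 3 with $\delta$ small, and omit the logarithm.

* For constant $c>0$, the best earlier bound in Table 1 is $d^{\min(1+\gamma/2,\,2)}$. In (3), the exponent is arbitrarily close to $3/2$. This is a polynomial improvement for every $\gamma>1$.
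* For $c=0$ and $\gamma=4$, CompressedScaffnew costs $d^{5/2}$ and the best earlier bound is $d^2$, whereas ours is $d$. By Theorem 2, $n\ge\kappa$ clients already suffice here.
* For $c\le d^{-1/2}(\kappa d)^{-\delta}$, halving the error costs, up to a constant, as much as uploading one vector.

When $\kappa\le d$, our results do not improve on ADIANA.

## 5 Conclusion

With polynomially many clients and $\kappa$ polynomial in $d$, the total communication can be brought down to nearly $d+cd^{3/2}$, although all clients hear the same broadcasts. The results are theoretical: $C(\delta)$ is large, and the server's computations are heavy. We prove no lower bound, and we do not claim that the exponent $3/2$ is optimal. Finding the best exponent in the broadcast model, and reaching it with fewer clients, are natural next steps.

## Appendix A. Proof of Theorem 1

We use two classical facts.

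* If $\phi$ is $\ell$-Lipschitz, then $\mathbb E\,e^{\phi(\xi)-\mathbb E\phi(\xi)}\le e^{\ell^2/2}$.
* A half-space containing the centroid of a log-concave probability density has mass at least $1/e$ [27].

**The compressor.** Let $v\neq0$, and write $y\in\mathbb R^d$ as $y_1v/\|v\|+y_\perp$ with $y_\perp\perp v$. Then $\operatorname{sign}(\langle v,\xi\rangle)\langle\xi,y\rangle$ has the law of $y_1|\gamma_1|+\|y_\perp\|\gamma_2$, for independent standard Gaussians $\gamma_1,\gamma_2$. This is a $\|y\|$-Lipschitz function of $(\gamma_1,\gamma_2)$ with mean $\sqrt{2/\pi}\,y_1$. Since $\pi/4\le1$,
$$\mathbb E\exp\langle\mathcal C(v)-v,y\rangle\le\exp\big(\|v\|^2\|y\|^2/k\big).\tag{4}$$

**One iteration.** Let $\Delta_t:=f(w^t)-f^\star$. This sequence is nonincreasing, and $\Delta_0\le LR^2/2$. Fix $\varepsilon\in(0,\Delta_0)$, and let $U\subset\mathcal X$ be the ball with center $x^\star$ and radius $\sqrt{\varepsilon/L}$.

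Consider an iteration with $\Delta:=\Delta_t>\varepsilon$, condition on the past, and fix $u\in U$. Then $f(u)-f^\star\le\Delta/2$, and strong convexity gives $\|u-w\|^2\le6\Delta/\mu$.

We have $\langle\nabla f(x),z-w\rangle=b-a$. Hence $g-\nabla f(x)=P(\tilde g-\nabla f(x))$, where $P$ is the orthogonal projector onto $(z-w)^\perp$. Set $N:=\langle g-\nabla f(x),u-w\rangle$. By convexity,
$$\langle\nabla f(x),u-w\rangle\le f(u)-f(x)+\tau(b-a)=f(u)-f(w)+\tau b\le-\frac\Delta2+\frac b2 .$$
Since $\langle g,u-z\rangle=\langle g,u-w\rangle-(b-a)$, we obtain
$$M+\langle g,u-z\rangle\le\Big(N-\frac\Delta4\Big)+\Big(2a_+-\frac\Delta4\Big).\tag{5}$$

Call the iteration *steep* if $a>\Delta/8$. Suppose first that $M>0$, and let $Y:=(N-\Delta/4)_+/M$. By (5) and $a_+\le M$,
$$q^t(u)/q^{t+1}(u)\le\exp\big(Y+2\cdot\mathbf 1_{\rm steep}\big).\tag{6}$$
Smoothness and convexity give $\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2L\tau b_i$. Using (4), independence across clients and $b\le2M$, we get $\mathbb Ee^{\lambda N}\le e^{\lambda^2V}$ for all real $\lambda$, where
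$$V:=\frac{24\tau\kappa M\Delta}{kn}\le\frac{M\Delta}{36}.$$
For $y\ge0$, Chernoff's bound and $(\Delta/4+yM)^2\ge yM\Delta$ yield $\mathbb P(Y>y)\le e^{-9y}$. Therefore $\mathbb Ee^Y\le9/8$.

If $M=0$, every $b_i$ vanishes and $N=0$. Then (5) shows that (6) holds with $Y=0$.

Let $Z^t:=\int q^t$. The function $q^t$ is log-concave. The factor in Step 4 is at most $1$ everywhere, and at most $1/e$ on $\{u:\langle g,u-z\rangle\ge0\}$. Hence
$$Z^{t+1}\le\big(1-e^{-1}(1-e^{-1})\big)Z^t\le0.8\,Z^t.\tag{7}$$

**The Lyapunov function.** Let $B^t$ be the number of steep iterations before $t$. For $u\in U$, define
$$\Lambda^t(u):=e^{-2B^t}\,Z^t/q^t(u)\quad\text{if }\Delta_t>\varepsilon,$$
and $\Lambda^t(u):=0$ otherwise. By (6) and (7), $\mathbb E\Lambda^T(u)\le0.9^T\operatorname{vol}\mathcal X$.

If an epoch of $m$ iterations contains a steep one, Step 5 multiplies the gap by at most $1-\tau/8$. Thus, on the event $\Delta_T>\varepsilon$, we have $B^T\le(8m/\tau)\log(\Delta_0/\varepsilon)$. On this event, the Cauchy–Schwarz inequality also gives $\int_UZ^T/q^T\ge(\operatorname{vol}U)^2$. Integrating $\Lambda^T$ over $U$, we find
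$$\mathbb P(\Delta_T>\varepsilon)\le0.9^T\,\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}U}\Big(\frac{\Delta_0}\varepsilon\Big)^{16m/\tau}\le0.9^T\Big(\frac{4LR^2}\varepsilon\Big)^\nu,\qquad\nu:=\frac d2+\frac{16m}\tau\ge32 .$$
The final bound is trivial for $\varepsilon\ge\Delta_0$. Integrating its minimum with $1$ over $\varepsilon>0$ gives
$$\mathbb E\Delta_T\le\frac\nu{\nu-1}\,4LR^2\,0.9^{T/\nu}\le\rho^T\Psi^0 .$$
Since $\Delta_t$ is nonincreasing, it also tends to zero almost surely. ∎

## Appendix B. Proof of Theorem 2

Suppose that $\kappa\le nd^2$. Choose
$$k=\big\lceil30\sqrt{\kappa/n}\big\rceil\le30d,\qquad\tau=\frac1{2k},\qquad m=\lceil d/k\rceil .$$
Theorem 1 applies, and $m/\tau\le2(d+k)=\mathcal O(d)$. So $T=\mathcal O(d\log\epsilon^{-1})$ iterations suffice.

Spread each upload of $\nabla f_i(w)$ over $m$ rounds of at most $k$ reals. There are then at most $2T+m$ rounds, each with at most $k+3$ reals uplink and $d$ reals downlink. This gives the bound.

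If $\kappa>nd^2$, use no compression, $\tau=1/2$ and $m=1$. Then $N=0$ in Appendix A, so the condition on $\tau$ is not needed. The cost is $\mathcal O(d^2\log\epsilon^{-1})$, and $d^2\le d\sqrt{\kappa/n}$. ∎

## Appendix C. Proof of Theorem 3

We may suppose that $\delta\le1/4$ and $n\ge\kappa$. If $\kappa^\delta\ge\sqrt d$, or if $d$ is bounded by a constant depending on $\delta$, the tuning of Appendix B already proves the theorem. So we assume that $\kappa\le d^{1/(2\delta)}$ and that $d$ is large. Set $\alpha:=\delta/3$.

Implied constants, including the exponents in $d^{\mathcal O(1)}$, depend only on $\delta$, unless a subscript indicates otherwise. A quantity is *negligible* if it decays faster than every power of $1/d$. The notation below is independent of that of SoftCut.

We construct a pass that halves $f(w)-f^\star$ with probability at least $3/4$. Section C.1 describes the uplink. Sections C.2 and C.3 describe the server's optimization in terms of queries. Sections C.4 and C.5 implement these queries, and Section C.6 counts the communication.

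### C.1 Normalization and Uplink

After receiving the $\nabla f_i(w)$, the server broadcasts $R:=\|\nabla f(w)\|/\mu$, which is at least $\|w-x^\star\|$. It stops if $R=0$. Define
$$\varphi_i^0(x):=\frac{f_i(w+Rx)-f_i(w)-R\langle\nabla f_i(w),x\rangle}{LR^2}+(\|x\|-1)_+^2\ \in\Big[0,\tfrac32\|x\|^2\Big],$$
$$\varphi^0(x):=\frac1n\sum_i\varphi^0_i(x)+\frac{\langle\nabla f(w),x\rangle}{LR},\qquad\varphi(x):=\mathbb E\varphi^0(x+\sigma\xi),\qquad\sigma:=\frac1{4\kappa\sqrt d}.$$
Both $\varphi^0$ and $\varphi$ are $3$-smooth and $\kappa^{-1}$-strongly convex, and $0\le\varphi-\varphi^0\le\frac32\sigma^2d\le1/(8\kappa^2)$. The minimizer of $\varphi^0$ is $(x^\star-w)/R$, which lies in the unit ball.

Let $\bar\varphi:=\varphi-\min\varphi$. Since $f(w)-f^\star\ge\|\nabla f(w)\|^2/(2L)=LR^2/(2\kappa^2)$,
$$\bar\varphi(x)\le\frac1{8\kappa^2}\quad\Longrightarrow\quad f(w+Rx)-f^\star\le\frac{LR^2}{4\kappa^2}\le\frac{f(w)-f^\star}2.\tag{8}$$

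Let $\mathrm{He}_\beta$ be the Hermite polynomial with multi-index $\beta$. Gaussian integration by parts gives
$$\partial^\beta\varphi(x)=\sigma^{-|\beta|}\,\mathbb E\big[\varphi^0(x+\sigma\xi)\mathrm{He}_\beta(\xi)\big],\qquad|\partial^\beta\varphi(x)|\le d^{\mathcal O_{|\beta|}(1)}(1+\|x\|^2).\tag{9}$$

**Lemma 1.** *For all $p$ and $C_1$, there is $C$ such that the following holds if $n\ge d^C$. Suppose that all parties know a list of $N\le d^{C_1}$ points of norm at most $d^{C_1}$. After receiving one real from each client, the server can estimate all partial derivatives of $\varphi$ of order at most $p$ at these points within $d^{-C_1}$, except with probability $d^{-C_1}$.*

*Proof.* Let the points be $x_1,\dots,x_N$. Using shared randomness, client $i$ draws a uniform index $l_i$ and a standard Gaussian vector $\gamma_i$. It sends $\varphi_i^0(x_{l_i}+\sigma\gamma_i)$. Consider
$$\frac N{n\sigma^{|\beta|}}\sum_{i:\,l_i=l}\varphi_i^0(x_l+\sigma\gamma_i)\mathrm{He}_\beta(\gamma_i).$$
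After adding the derivative of the linear term of $\varphi^0$, which the server knows, this is an unbiased estimate of $\partial^\beta\varphi(x_l)$. Its variance is at most $d^{\mathcal O_{p,C_1}(1)}/n$. Chebyshev's inequality and a union bound over at most $N(d+1)^p$ estimates conclude the proof. ∎

### C.2 The Stages

Let $D:=32d\log d$. A triple $(\bar x,S,\Delta)$, with $S$ an invertible matrix and $\Delta>0$, is *admissible* if
$$\mathbb E\bar\varphi(\bar x+S\xi)\le\Delta,\tag{10}$$
$$\|S^{-1}(u-\bar x)\|\le D\big(1+\bar\varphi(u)/\Delta\big)\quad\text{for all }u\in\mathbb R^d.\tag{11}$$

The initial triple $(0,I/\sqrt d,4)$ is admissible. Indeed, by smoothness of $\varphi^0$, the left side of (10) is at most $\frac32(2+\sigma^2d)<4$. Also, $\bar\varphi(u)\ge(\|u\|-1)_+^2-1/8$. This implies $\|u\|\le3(1+\bar\varphi(u)/4)$, and hence (11).

Let $\Theta$ be the Euclidean space of pairs $\theta=(h,A)$, with $h\in\mathbb R^d$, $A$ symmetric and $\|\theta\|^2:=\|h\|^2+\|A\|_F^2$. We write $\theta(\xi):=h+A\xi$, so that $\mathbb E\|\theta(\xi)\|^2=\|\theta\|^2$. Given an admissible triple, define
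$$\psi(y):=\frac{16d}\Delta\,\bar\varphi\Big(\bar x+\frac{Sy}{16}\Big),\qquad\Phi(\theta):=\mathbb E\psi(\theta(\xi)+\xi'),\qquad F(\theta):=\Phi(\theta)+\operatorname{tr}\varrho(A),$$
where $\varrho(t):=1-t$ for $t\le1$ and $\varrho(t):=-\log t$ for $t\ge1$. The unknown number $\min\varphi$ shifts all values of $F$ equally and plays no role in the algorithm.

The function $\operatorname{tr}\varrho(A)$ is convex and $\sqrt d$-Lipschitz, with gradient $\varrho'(A)$. It is also $1$-smooth, because a $1$-Lipschitz scalar function acts on symmetric matrices as a $1$-Lipschitz map in the Frobenius norm.

A *stage* finds an approximate minimizer $(h,A)$ of $F$ and replaces the triple by
$$\Big(\bar x+\frac{Sh}{16},\ \ \frac{S(I+A^2)^{1/2}}{16},\ \ \frac\Delta2\Big).\tag{12}$$
We run $\lceil\log_2(32\kappa^2)\rceil=\mathcal O(\log d)$ stages. If the last triple is admissible, its mean satisfies the hypothesis of (8), by Jensen's inequality.

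All quantities remain polynomially bounded. The smallest singular value of $S$ drops by a factor of at most $16$ per stage. By (10) and strong convexity, every admissible triple satisfies $\|\bar x-\arg\min\varphi\|^2+\|S\|_F^2\le2\kappa\Delta\le8\kappa$. Therefore, in every stage, $\|\bar x\|\le d^{\mathcal O(1)}$, the functions $\psi$ and $F$ are $d^{\mathcal O(1)}$-smooth and $d^{-\mathcal O(1)}$-strongly convex with known constants, and
$$0\le\psi(y)\le d^{\mathcal O(1)}(1+\|y\|^2).\tag{13}$$

Let $\theta^\star$ be the minimizer of $F$. Fix $\varepsilon_0=d^{-\mathcal O(1)}\le1$ such that $F(\theta)-F(\theta^\star)\le\varepsilon_0$ implies $\|\theta-\theta^\star\|\le1/2$.

**Lemma 2.** *We have $\|\theta^\star\|\le40D$. If $F(\theta)-F(\theta^\star)\le\varepsilon_0$, the triple (12) is admissible.*

*Proof.* In the first three steps, let $(h,A)=\theta^\star$, $Y:=h+A\xi+\xi'$, $\Sigma:=I+A^2$ and $H:=\mathbb E\nabla^2\psi(Y)\succ0$.

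*Optimality conditions.* Using Gaussian integration by parts, they read
$$\mathbb E\nabla\psi(Y)=0,\qquad HA+AH=-2\varrho'(A).$$
Work in an eigenbasis of $A$, with eigenvalues $a_j$. The diagonal equations are $H_{jj}a_j=1/\max(a_j,1)$, so every $a_j$ is positive. The other equations then force $H$ to be diagonal. It follows that
$$H\succeq\Sigma^{-1},\qquad\operatorname{tr}(HA^2)\le d.$$

*Size of the solution.* Let $y^\star$ minimize $\psi$, and set $Y':=\frac78y^\star+2\xi'$. Then
$$\bar x+SY'/16=\tfrac78\arg\min\varphi+\tfrac18(\bar x+S\xi').$$
So (10) and convexity give $\mathbb E\psi(Y')\le2d$. On the other hand,
$$\mathbb E\psi(Y')\ge\mathbb E\psi(Y)+\mathbb E\langle\nabla\psi(Y),Y'-Y\rangle=\mathbb E\psi(Y)+\operatorname{tr}H-\operatorname{tr}(HA^2).$$
Thus $\mathbb E\psi(Y)+\operatorname{tr}H\le3d$, and in particular
$$\mathbb E\psi(Y)\le3d,\qquad\operatorname{tr}(H\Sigma)\le4d.\tag{14}$$
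By (11), $\|y\|\le16D+D\psi(y)/d$ for all $y$, so $\mathbb E\|Y\|\le19D$. Every Gaussian vector satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. Hölder's inequality then gives $\mathbb E\|Y\|^2\le3(\mathbb E\|Y\|)^2$. Since $\|\theta^\star\|^2\le\mathbb E\|Y\|^2$, the first claim follows.

*Growth away from the new mean.* Let $\chi(u):=\psi(h+\Sigma^{1/2}u)\ge0$. We have shown that
$$\mathbb E\nabla\chi(\xi)=0,\qquad\mathbb E\nabla^2\chi(\xi)\succeq I,\qquad\mathbb E\langle\nabla\chi(\xi),\xi\rangle=\operatorname{tr}(H\Sigma)\le4d .$$
Also, $\chi(0)\le\mathbb E\chi(\xi)\le3d$. Define
$$W_u:=\chi(u)-\chi(\xi)-\langle\nabla\chi(\xi),u-\xi\rangle\ge0.$$
Then $\mathbb EW_u\le\chi(u)+4d$ and $\mathbb EW_0\le4d$. Write $u=\|u\|e$ with $\|e\|=1$. Since $W_0-W_u=\chi(0)-\chi(u)+\langle\nabla\chi(\xi),u\rangle$,
$$\|u\|\le\|u\|\,e^\top\mathbb E[\nabla^2\chi(\xi)]\,e=\mathbb E\big[(W_0-W_u)\langle\xi,e\rangle\big].$$
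The event $|\langle\xi,e\rangle|\le\log d$ contributes at most $(\chi(u)+8d)\log d$ to this expectation. The $L^2$ norm of $W_0-W_u$ is at most $3d+\chi(u)+d^{\mathcal O(1)}\|u\|$. By Cauchy–Schwarz, the complementary event contributes a negligible multiple of this norm. Therefore, for large $d$,
$$\|u\|\le2(\chi(u)+8d)\log d=\frac D2\Big(1+\frac{\chi(u)}{8d}\Big).$$
This is (11) for the triple (12) built from $\theta^\star$, with $D/2$ in place of $D$.

*Approximate minimizers.* Let $\theta=(h',A')$ be as in the statement, and let $\Sigma':=I+A'^2$. By (14), $\Phi(\theta)\le3d+1+\sqrt d/2\le8d$. This is (10) for the new triple.

Moreover, $\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F\le1/2$ and $\Sigma'\succeq I$. So, for every $y$,
$$\|\Sigma'^{-1/2}(y-h')\|\le\tfrac32\|\Sigma^{-1/2}(y-h)\|+\tfrac12 .$$
Since $\frac34D+\frac12\le D$, (11) holds as well. ∎

### C.3 Minimizing $F$ with Few Checkpoints

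Set
$$D_1:=40D,\qquad r:=d^{-\alpha},\qquad\tau:=(r/D_1)^{2/3},\qquad\eta:=\frac{\tau\varepsilon_0}{100D_1}.$$
For large $d$, we have $1/\tau\le d^{2/3+\alpha}$. A *query* at $y\in\Theta$ returns functions $\tilde F$ and $\tilde g$ that approximate $F$ and $\nabla F$ within $\eta$ on the ball of center $y$ and radius $r$.

**Lemma 3.** *An $\varepsilon_0$-minimizer of $F$ can be found with $\mathcal O(d^{2/3+\alpha}\log d)$ queries, while declaring $\mathcal O(d^{1/2+\alpha}\log d)$ elements of $\Theta$ as checkpoints. Every query has norm at most $2D_1$ and lies within distance $2d^{1/4-\alpha}$ of the span of the two latest checkpoints.*

*Proof.* Start at $x=0$, whose value is estimated by a query at $0$. Its gap is at most $d^{\mathcal O(1)}$. Given a bound $\Gamma\ge\varepsilon_0$ on $F(x)-F(\theta^\star)$, the routine below reduces the gap to at most $\Gamma/2$. We call it $\mathcal O(\log d)$ times.

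Set $v:=0$ and $\mathcal P:=\Theta$, and repeat the following steps.

1. Query $y:=(1-\tau)x+\tau v$. By a fixed rule, choose $x'$ with $\|x'-y\|\le r$ such that $g:=\tilde g(x')$ satisfies $\langle g,y-x'\rangle\ge r\|g\|-2\eta$. The minimizer of $F$ on this ball is one such point.
2. If $\tilde F(x')\le\tilde F(x)-\tau\Gamma/4$, where $\tilde F(x)$ is the stored estimate, replace $x$ by $x'$.
3. Otherwise, intersect $\mathcal P$ with $\{u:\langle g,v-u\rangle\ge r\|g\|/\tau\}$. Stop if $g=0$ or if $\mathcal P$ has no point of norm at most $D_1$. If not, let $v$ be the point of $\mathcal P$ of least norm.

*Termination.* A move in Step 2 decreases $F$ by at least $\tau\Gamma/8$, so there are at most $8/\tau$ moves. As $\mathcal P$ is convex and shrinks, a later value $v_1$ and an earlier value $v_0$ of $v$ satisfy
$$\|v_1-v_0\|^2\le\|v_1\|^2-\|v_0\|^2.\tag{15}$$
Each update in Step 3 therefore increases $\|v\|^2$ by at least $(r/\tau)^2=\tau D_1^2$. The routine stops within $10/\tau$ iterations. By induction, $\|x\|\le D_1+r/\tau\le2D_1$ throughout, and so $\|y\|\le2D_1$.

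*Correctness.* Suppose that Step 3 is executed while the gap exceeds $\Gamma/2$. Let $u:=(1-\tau)x+\tau\theta^\star=y+\tau(\theta^\star-v)$. Then $\|u-x'\|\le3D_1$, and convexity gives
$$F(x)-\frac{\tau\Gamma}2\ge F(u)\ge F(x')+\langle g,u-x'\rangle-3D_1\eta .$$
Since the test in Step 2 failed, $F(x')\ge F(x)-\tau\Gamma/4-2\eta$. Together with the choice of $x'$, this yields
$$\tau\langle g,v-\theta^\star\rangle\ge r\|g\|+\frac{\tau\Gamma}4-7D_1\eta>r\|g\|.$$
Hence $g\ne0$ and $\theta^\star$ survives the cut. The gap never increases, so the routine cannot stop while it exceeds $\Gamma/2$.

*Checkpoints.* Let $K:=\lfloor d^{1/6}\rfloor$. Divide each call into blocks. A block ends after $K$ iterations, or as soon as $\|v\|^2$ has grown by more than $K\tau D_1^2$ within it. A call thus has $\mathcal O(1/(K\tau))=\mathcal O(d^{1/2+\alpha})$ blocks.

At the start of a block, declare $x$ and $v$ as checkpoints, and let $E$ be their span. At every query of the block, (15) gives
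$$\tau\operatorname{dist}(v,E)\le\tau^{3/2}D_1\sqrt K=r\sqrt K.$$
So $\operatorname{dist}(y,E)\le\operatorname{dist}(x,E)+r\sqrt K$, and $\operatorname{dist}(x',E)\le\operatorname{dist}(y,E)+r$. Over at most $K$ iterations, this gives $\operatorname{dist}(y,E)\le2rK^{3/2}\le2d^{1/4-\alpha}$. ∎

### C.4 Answering a Query

In this section, the triple, the checkpoints and the query $y$ are fixed and satisfy the bounds above. Adaptivity is treated in Section C.5.

**Reduction to finitely many derivatives.** Let $\|\theta\|\le3D_1$, $\|\theta'\|=1$ and $u:=\theta'(\xi)$. Differentiating the density of $\xi'$ gives, for every integer $q\ge1$,
$$\frac{\mathrm d^q}{\mathrm dt^q}\Phi(\theta+t\theta')\Big|_{t=0}=\mathbb E\Big[\psi(\theta(\xi)+\xi')\,\|u\|^q\,\mathrm{He}_q\big(\langle\xi',u\rangle/\|u\|\big)\Big],$$
where the integrand is zero if $u=0$. We have $\mathbb E\|u\|^{2q}=\mathcal O_q(1)$. By (13) and Cauchy–Schwarz, the derivative is therefore at most $\mathcal O_q(1)\,d^{\mathcal O(1)}$ in absolute value, with an exponent **independent of $q$**. By polarization, the same bound holds for the norm of the $q$-th derivative of $\Phi$.

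Since $r=d^{-\alpha}$, we can fix a constant $q$ such that the Taylor polynomial of degree $q-1$ at $y$ gives $\Phi$ and $\nabla\Phi$ within $\eta/2$ on the ball of radius $r$. The term $\operatorname{tr}\varrho(A)$ is known exactly. So it suffices to know the partial derivatives of $\Phi$ at $y$ of order less than $q$, each within some $\eta_1=d^{-\mathcal O_q(1)}$. Let $N_0=d^{\mathcal O_q(1)}$ be their number.

**The broadcasts.** Let $s:=\lceil d^\alpha\rceil$ and $B:=\lceil\sqrt d\rceil$.

**Lemma 4.** *Let $G\in\mathbb R^{d\times B}$ have independent standard Gaussian entries, and let $u$ be fixed with $\|u\|\le\sqrt B/2$. Knowing $G$ and $u$, the server can generate $\lambda\in\mathbb R^B$ and a standard Gaussian vector $\xi'$ such that $G\lambda=u+\xi'$, except with negligible probability.*

*Proof.* Write $u=\|u\|e$ with $\|e\|=1$, and draw $\gamma\sim\mathcal N(0,1)$. Except with negligible probability, $\big|\|u\|+\gamma\big|\le\|G^\top e\|$. In that case, choose a unit vector $\lambda$, depending only on $(G^\top e,\gamma)$, such that $\langle G^\top e,\lambda\rangle=\|u\|+\gamma$. Otherwise, let $\lambda$ be a fixed unit vector.

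Set $\xi':=\gamma e+(I-ee^\top)G\lambda$. The matrix $(I-ee^\top)G$ is independent of $(G^\top e,\gamma)$, so $\xi'$ is standard Gaussian. In the first case, $G\lambda=u+\xi'$. ∎

The server proceeds as follows.

* At the start of a stage, it draws independent standard Gaussian vectors $\xi_1,\dots,\xi_s$ and matrices $G_1,\dots,G_s\in\mathbb R^{d\times B}$. It broadcasts $\bar x$ and the matrices $SG_j$.
* For each checkpoint $\theta$, it broadcasts the $s$ vectors $S\theta(\xi_j)$.
* For the query, it writes $y=y_0+y_1$, with $y_0$ in the span of the two latest checkpoints and $\|y_1\|\le2d^{1/4-\alpha}$. It broadcasts the two coefficients of $y_0$. For every $j$, it also broadcasts the vector $\lambda_j$ given by Lemma 4 for $G_j$ and $u=y_1(\xi_j)$.

The map $\xi\mapsto\|y_1(\xi)\|$ is $\|y_1\|$-Lipschitz and has mean at most $\|y_1\|$. Hence $\|y_1(\xi_j)\|\le\sqrt B/2$, except with negligible probability. The construction in Lemma 4 yields a standard Gaussian $\xi_j'$ whatever the value of $\xi_j$. Therefore the pairs $\omega_j:=(\xi_j,\xi_j')$ are independent standard Gaussian vectors of $\mathbb R^{2d}$, known to the server.

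Outside a negligible event, all parties can now compute
$$X_j:=\bar x+\frac{Sy_0(\xi_j)+SG_j\lambda_j}{16}=\bar x+\frac{S\,(y(\xi_j)+\xi_j')}{16},\qquad j=1,\dots,s.\tag{16}$$

**Accurate integration from $s$ samples.** Fix a public set $Z$ of vectors $\zeta\in\mathbb R^s$ such that
$$\sum_j\zeta_j=1,\qquad\|\zeta\|=1,\qquad|\langle\zeta,\zeta'\rangle|\le s^{-1/3}\quad\text{for }\zeta\ne\zeta'.$$
Such a set exists with any prescribed size polynomial in $d$. To see this, take $\zeta=\mathbf 1/s+\sqrt{1-1/s}\;e$, with $e$ uniform on the unit sphere of $\mathbf 1^\perp$. Two independent draws violate the last condition with probability $e^{-\Omega(s^{1/3})}$, which is negligible.

Let $\omega_\zeta:=\sum_j\zeta_j\omega_j$. For an integer $J\ge1$, define the differential operators
$$\mathcal L\phi(\omega):=\langle\omega,\nabla\phi(\omega)\rangle-\operatorname{tr}\nabla^2\phi(\omega),\qquad Q:=\prod_{l=1}^J\Big(I-\frac{\mathcal L}l\Big).$$

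**Lemma 5.** *Let $s\ge64$, and let $\phi$ be smooth on $\mathbb R^{2d}$, with all derivatives of polynomial growth. With $\|\cdot\|_2$ denoting the Gaussian $L^2$ norm,*
$$\mathbb E\Big[\Big(\frac1{|Z|}\sum_{\zeta\in Z}Q\phi(\omega_\zeta)-\mathbb E\phi\Big)^2\Big]\le\big(4s^{-1/3}\big)^{J+1}\|\phi\|_2^2+\frac{\|Q\phi\|_2^2}{|Z|}.$$

*Proof.* Let $\phi=\sum_{j\ge0}\phi_j$ be the Hermite expansion by degree, so that $\mathcal L\phi_j=j\phi_j$. Then
$$Q\phi=\mathbb E\phi+(-1)^J\sum_{j>J}\binom{j-1}J\phi_j .$$
Each $\omega_\zeta$ is standard Gaussian, so every term of the average has mean $\mathbb E\phi$.

For $\zeta\neq\zeta'$, the vectors $\omega_\zeta$ and $\omega_{\zeta'}$ have cross-covariance $tI$, where $t=\langle\zeta,\zeta'\rangle$. By Mehler's formula,
$$\big|\operatorname{Cov}\big(Q\phi(\omega_\zeta),Q\phi(\omega_{\zeta'})\big)\big|=\Big|\sum_{j>J}\binom{j-1}J^2t^j\|\phi_j\|_2^2\Big|\le(4|t|)^{J+1}\|\phi\|_2^2,$$
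because $\binom{j-1}J\le2^j$ and $4|t|\le1$. The diagonal terms contribute at most $\|Q\phi\|_2^2/|Z|$ to the variance. ∎

Each of the $N_0$ required derivatives equals $\mathbb E\phi$, for a function of the form
$$\phi(\xi,\xi'):=\partial_\theta^\beta\big[\psi(\theta(\xi)+\xi')\big]_{\theta=y},\qquad|\beta|<q .$$
By (9), $\|\phi\|_2\le d^{\mathcal O_q(1)}$ and $\|Q\phi\|_2\le d^{\mathcal O_{q,J}(1)}$. The first exponent does not depend on $J$, and $s\ge d^\alpha$. By choosing first the constant $J$ and then $|Z|$, we can make the bound of Lemma 5 smaller than any prescribed power of $1/d$.

It remains to evaluate $Q\phi(\omega_\zeta)$. By the chain rule, this number is a linear combination of partial derivatives of $\varphi$, of order at most $q+2J$, at the single point
$$\bar x+\frac{S\,(y(\xi)+\xi')}{16}\bigg|_{(\xi,\xi')=\omega_\zeta}=\sum_j\zeta_jX_j .$$
The equality follows from (16) and $\sum_j\zeta_j=1$. Thus, **the clients can compute all the required points without knowing $S$ or $y$**.

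The coefficients of the linear combination are known to the server. Outside a negligible event, all $\|\omega_j\|$ are at most $d$. The coefficients are then at most $d^{\mathcal O_{q,J}(1)}$, and the points have norm at most $d^{\mathcal O(1)}$. Applying Lemma 1 to these $|Z|$ points, and Chebyshev's inequality to Lemma 5, we obtain the following.

**Lemma 6.** *For every $C_2$, there is $C$ such that the following holds if $n\ge d^C$. For a fixed query, the broadcasts above and one real from each client let the server estimate all $N_0$ derivatives within $d^{-C_2}$, except with probability $d^{-C_2}$.*

### C.5 Adaptivity

The variables $\xi_j$ and $G_j$ are reused within a stage, so later queries could depend on them. To remove this dependence, the server rounds every estimated derivative of $\Phi$ to a grid of mesh $\eta_1$. It uses a fresh, uniformly random shift of the grid for each number.

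Consider the *ideal run*, in which the exact derivatives are rounded with the same shifts. All its answers are valid, so Lemmas 2 and 3 apply, and its output satisfies (8). It makes $\mathcal O(d^{2/3+\alpha}\log^2d)\le d$ queries.

The triples, checkpoints and queries of the ideal run are functions of the shifts alone. Conditionally on the shifts, they are therefore fixed. Generate the estimates of Section C.4 along this run, with $C_2$ chosen so that
$$\eta_2:=d^{-C_2}\le\min\Big(\frac1{8d},\ \frac{\eta_1}{16dN_0}\Big).$$
By Lemma 6, all estimates are within $\eta_2$ of the exact values, except with probability $1/8$.

Each exact value is determined before its own shift is drawn. So it lies within $\eta_2$ of a rounding threshold with probability at most $2\eta_2/\eta_1$. A union bound over at most $dN_0$ numbers contributes another $1/8$.

With probability at least $3/4$, every rounded estimate thus equals its ideal counterpart. By induction on the queries, the actual run then coincides with the ideal run. The server abandons the pass if a step cannot be executed or if the counts of Lemma 3 are exceeded. Neither happens on this event.

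The constants were chosen in the order $q$, $C_2$, $J$, the exponent of $|Z|$, and $C$. All of them depend only on $\delta$.

### C.6 Counting the Communication

At the end of a pass, the server broadcasts $w+R\bar x$ and collects the function values at this point. It keeps the better of this point and $w$, and announces its choice. The gap never increases, and it is halved with conditional probability at least $3/4$. Its expectation therefore contracts by a factor $5/8$ per pass, and $\mathcal O(\log\epsilon^{-1})$ passes suffice.

In a pass, every client sends one gradient, two function values, and one real per query. This makes $\mathcal O(d)$ reals. The server broadcasts
$$\mathcal O(\log d)\cdot\Big(\underbrace{sBd}_{\text{start of a stage}}+\underbrace{sd\cdot d^{1/2+\alpha}\log d}_{\text{checkpoints}}+\underbrace{sB\cdot d^{2/3+\alpha}\log d}_{\text{queries}}\Big)=\mathcal O\big(d^{3/2+\delta}\big)$$
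reals, in $\mathcal O(d)$ messages.

Split the uploads into single reals, and the broadcasts into pieces of at most $\lceil d^{1/2+\delta}\rceil$ reals. A pass then takes $\mathcal O(d)$ rounds of the sizes stated in Theorem 3, and (3) follows from (2). ∎
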